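# The Extension Complexity of the Line Connectivity Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponential rate at which exact linear programming formulations of the line connectivity problem must grow, in the worst case, with the number $k$ of terminals. For every $\varepsilon>0$ and all large $k$ we construct an instance whose polytope has no extended formulation with fewer than $(2-\varepsilon)^k$ inequalities. The length of its lines is bounded in terms of $\varepsilon$ alone. The bound already holds for the first Chvátal closure of the line cut relaxation, and it carries over to set covering and to Steiner trees. The base 2 is optimal: for fixed $\varepsilon$, every instance has a formulation of size $(2+\varepsilon)^k$ times a polynomial in the number of lines.

## 1 Introduction

An instance of the *line connectivity problem* (LCP) consists of a connected graph $G=(V,E)$, a set $T\subseteq V$ of $k\ge2$ terminals, and a set $L$ of simple paths, called *lines*, that cover $E$. A set of lines is *connecting* if its union contains a path between any two terminals. Given nonnegative line costs, one looks for a cheapest connecting set. The *line connectivity polytope* $P_{\rm LCP}$ is the convex hull of the incidence vectors of all connecting sets.

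Borndörfer, Neumann, and Pfetsch [6] introduced LCP as the connectivity core of line planning. They showed that it is polynomially solvable for $k=2$ and NP-hard for $T=V$. Their integer program uses the *line cut constraints*
$$\sum_{\ell\text{ crosses }\delta(W)}x_\ell\ge1,\qquad W\subseteq V,\quad \emptyset\ne W\cap T\ne T,$$
which they separate by maximum flows and strengthen by line partition inequalities. A stronger formulation with additional variables followed in [5].

We ask how large a *complete* linear description of $P_{\rm LCP}$ has to be if arbitrary additional variables are allowed. The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. We prove that bounds of the form
$$\operatorname{xc}(P_{\rm LCP})\le c^{\,k}\cdot\operatorname{poly}(|V|+|L|)$$
hold for every $c>2$ and fail for every $c<2$. The lower bound is the main result. It holds for $T=V$ and lines whose length is bounded in terms of $c$, and it uses no complexity assumption.

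The closest earlier result is Rothvoß's lower bound for the perfect matching polytope [15]. That polytope occurs as a face of $P_{\rm LCP}$ when the lines are paths with two edges that start in a common node. This gives $2^{\Omega(k)}$ with a small constant in the exponent. Exponential bounds are now known even for semidefinite formulations of matching [13] and of several other problems [14]. These results do not determine the base, and we know of no earlier result that does so for line connectivity, set covering, or Steiner trees.

The base 2 is the subject of the *Set Cover Conjecture* of Cygan et al. [8]. It asserts that for every $\varepsilon>0$ there is an $r$ such that covering $k$ elements by sets of size at most $r$ takes time $(2-\varepsilon)^k$. Björklund and Kaski [4] showed that it is incompatible with the asymptotic rank conjecture. Our theorem proves the corresponding statement for exact linear formulations. It makes no claim about other algorithms or about approximate or semidefinite formulations, and the line length that it needs is a very large constant.

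The proof builds on several known ideas. From [15] we take the comparison of three slack levels inside a small random subinstance. Braun and Pokutta [7] recast that argument in terms of information, and our chain rule computation follows the direct sum arguments of [1, 2]. To reach the base 2 we replace odd set inequalities by cuts modulo a large prime, and we analyze the subinstance with the polynomial Freiman–Ruzsa theorem [11]. This use of additive combinatorics adapts the approximate duality argument of Ben-Sasson, Lovett, and Ron-Zewi [3].

Section 2 states the lower bound and reduces it to a bound on a nonnegative rank. Section 3 provides a regularity lemma. The rank bound is proved in Sections 4 and 5, and Section 6 gives the matching formulation. All logarithms have base 2.

## 2 Extension Complexity of LCP

The *line cut relaxation* consists of all $x\in[0,1]^L$ that satisfy the line cut constraints. Let $P'$ be its first Chvátal closure.

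**Theorem 2.1.** *For every $0<\varepsilon<1$ there is an integer $r$ with the following property. For every sufficiently large $k$ there is an LCP instance with $T=V$ and $|V|=k$, whose lines have at most $r$ edges, such that*
$$\operatorname{xc}(Q)\ge(2-\varepsilon)^k\qquad\text{for every polyhedron }Q\text{ with }P_{\rm LCP}\subseteq Q\subseteq P'.$$

The instance has at most $k^r$ lines, so a factor polynomial in the input size cannot make up for a smaller base.

The theorem rests on the following matrix. Let $p$ be a prime, and write $[a]\in\{0,\dots,p-1\}$ for the representative of $a\in\mathbb F_p$. Let $S$ be a set with $qr$ elements. We denote by $\mathcal P$ the set of ordered partitions $P=(A_1,\dots,A_q)$ of $S$ into parts of size $r$. For $w\in\mathbb F_p^S$ let $w(A)=\sum_{e\in A}w_e$, and put $\mathcal W=\{w\in\mathbb F_p^S\mid w(S)=-1\}$. Define
$$N_S(P,w):=\frac1p\Big(\sum_{i=1}^q[w(A_i)]-(p-1)\Big),\qquad P\in\mathcal P,\ w\in\mathcal W.$$
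The entries are integers between $0$ and $q$. A *nonnegative factorization* of size $\rho$ is a representation $N_S(P,w)=\sum_{t=1}^\rho u_t(P)v_t(w)$ with $u_t,v_t\ge0$. The least such $\rho$ is $\operatorname{rank}_+(N_S)$.

**Proposition 2.2.** *For every $\varepsilon>0$ there are a prime $p$ and an integer $r\ge2$ such that $\operatorname{rank}_+(N_S)\ge2^{(1-\varepsilon)|S|}$ whenever $|S|$ is a sufficiently large multiple of $r$.*

We prove this in Section 5. It is linked to polyhedra by Yannakakis' factorization theorem [17]: for finitely many points of a polyhedron $Q$ and finitely many inequalities valid for $Q$, the matrix of slacks has nonnegative rank at most $\operatorname{xc}(Q)+1$.

*Proof of Theorem 2.1.* Take $p$ and $r$ from Proposition 2.2. Fix a node $v_0\in V$ and a set $S\subseteq V\setminus\{v_0\}$ whose size is the largest possible multiple of $r$. For each $r$-subset $A$ of $S$, introduce a line $\ell_A$ that starts in $v_0$ and visits the nodes of $A$ in some order. Join each node outside $S\cup\{v_0\}$ to $v_0$ by a line with one edge. Let $G$ be the union of all lines. A set of lines is connecting if and only if it visits every node.

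The line cut constraint of a single node $e\in S$ reads $\sum_{A\ni e}x_{\ell_A}\ge1$. For $w\in\mathcal W$ let $\bar w(A)=\sum_{e\in A}[w_e]\in\mathbb Z$. Multiply the constraint of $e$ by $1-[w_e]/p>0$, add over $e\in S$, and round up. This gives the inequality
$$\sum_A\Big(r-\Big\lfloor\frac{\bar w(A)}p\Big\rfloor\Big)x_{\ell_A}\ \ge\ |S|-\Big\lfloor\frac{\bar w(S)}p\Big\rfloor,\tag{1}$$
which is valid for $P'$ and hence for $Q$.

A partition $P\in\mathcal P$ defines the connecting set that consists of $\ell_{A_1},\dots,\ell_{A_q}$ and the lines with one edge. Since $p\lfloor\bar w(A)/p\rfloor=\bar w(A)-[w(A)]$, its slack in (1) is $N_S(P,w)$. Thus $\operatorname{xc}(Q)\ge\operatorname{rank}_+(N_S)-1$. As $|S|\ge k-r$, Proposition 2.2 with a sufficiently small $\varepsilon$ gives the claim. $\square$

Here $P_{\rm LCP}$ is a set covering polytope with $k-1$ elements and sets of size at most $r$. Moreover, since all lines pass through $v_0$, each line partition inequality is the sum of the line cut constraints of the parts that avoid $v_0$. So these inequalities add nothing on this instance, while one round of Chvátal–Gomory cuts already forces size $(2-\varepsilon)^k$.

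If non-terminal nodes are allowed, lines with one edge suffice. This is the Steiner tree problem.

**Corollary 2.3.** *For every $0<\varepsilon<1$ there is an $r$ such that, for every sufficiently large $k$, some Steiner tree instance with $k$ terminals and $O(k^r)$ edges has $\operatorname{xc}(P_{\rm LCP})\ge(2-\varepsilon)^k$.*

*Proof.* In the instance above, replace each line $\ell_A$ by a star with a new non-terminal center $v_A$ and leaves $A\cup\{v_0\}$. Write (1) as $\sum_Aa_Ax_{\ell_A}\ge b$, and note that $a_A\ge0$ and $b\le|S|$. We claim that
$$\sum_Aa_A\,x_{v_0v_A}+|S|\sum_A\sum_{e\in A}x_{v_Ae}\ \ge\ b+|S|^2$$
is valid. A connecting set has at least $|S|$ edges of the form $v_Ae$. If it has more, the second term alone suffices. Otherwise every $e\in S$ has degree one. Then the sets $A$ whose edge $v_0v_A$ is used cover $S$, and (1) applies.

The stars of a partition $P$, together with the remaining edges at $v_0$ that lead to terminals, form a connecting set with slack $N_S(P,w)$. We conclude as before. $\square$

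## 3 Regular Families of Partitions

We use two theorems from additive combinatorics.

**Theorem 3.1.** *Let $\Gamma$ be a nonempty subset of a finite vector space over $\mathbb F_p$, and let $M\ge1$.*

1. *(Balog–Szemerédi–Gowers, see [16, Section 2.5].) If $a-b=a'-b'$ has at least $|\Gamma|^3/M$ solutions in $\Gamma$, then some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge(2M)^{-O(1)}|\Gamma|$ and $|\Gamma'+\Gamma'|\le(2M)^{O(1)}|\Gamma'|$.*
2. *(Gowers, Green, Manners, and Tao [11].) If $|\Gamma+\Gamma|\le M|\Gamma|$, then $\Gamma$ is covered by $(2M)^{O(p^3)}$ cosets of a subspace of cardinality at most $|\Gamma|$.*

Under the hypothesis of part 1, the two parts together give a subspace $H$ with $|H|\le|\Gamma|$ and a coset of $H$ that contains at least $(2M)^{-C}|\Gamma|$ elements of $\Gamma$. The constant $C$ depends only on $p$.

Let $\omega=e^{2\pi i/p}$, and let $\xi$ be a random vector in an $\mathbb F_p$-vector space $\Lambda$. The *bias* of a linear functional $\chi$ on $\Lambda$ is $\operatorname{bias}(\chi):=|\mathbb E\,\omega^{\chi(\xi)}|$.

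**Lemma 3.2.** *Fix $p$ and $\beta,\gamma,\gamma'\in(0,1)$, and let $s$ be sufficiently large. Suppose that $\dim\Lambda\le s$ and that more than $2^{\gamma s}$ functionals have bias greater than $\beta$. Then $\xi$ lies with probability at least $2^{-\gamma's}$ in some affine subspace of codimension at least $\gamma s/(2\log p)$.*

*Proof.* Let $\beta_0=\beta$ and $\beta_{i+1}=\beta_i^2/2$. Let $\Gamma_i$ be the set of functionals with bias greater than $\beta_i$, and put $\sigma=\min\{\gamma,\gamma'\}/(4C)$. The sets $\Gamma_i$ increase and have at most $p^s$ elements. Hence $|\Gamma_{i+1}|\le2^{\sigma s}|\Gamma_i|$ for some $i\le(\log p)/\sigma$. In particular, $\beta_{i+1}$ is bounded below independently of $s$. Write $\Gamma=\Gamma_i$.

Choose complex numbers $a_\chi$ of modulus one with $a_\chi\mathbb E\,\omega^{\chi(\xi)}=\operatorname{bias}(\chi)$. By Cauchy–Schwarz,
$$\beta_i^2|\Gamma|^2\le\mathbb E\,\Big|\sum_{\chi\in\Gamma}a_\chi\omega^{\chi(\xi)}\Big|^2\le\sum_{\chi,\chi'\in\Gamma}\operatorname{bias}(\chi-\chi').$$
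Thus at least $\beta_{i+1}|\Gamma|^2$ pairs have their difference in $\Gamma_{i+1}$. Again by Cauchy–Schwarz, the equation $a-b=a'-b'$ has at least $\beta_{i+1}^2|\Gamma|^4/|\Gamma_{i+1}|\ge|\Gamma|^3/M$ solutions in $\Gamma$, where $M=2^{\sigma s}/\beta_{i+1}^2$.

For large $s$ we have $(2M)^C\le2^{\min\{\gamma,\gamma'\}s/2}$. Theorem 3.1 therefore yields a subspace $H$ with $|H|\le|\Gamma|$ and a coset $\chi_0+H$ that contains at least $2^{-\min\{\gamma,\gamma'\}s/2}|\Gamma|$ elements of $\Gamma$. It follows that $|H|\ge2^{\gamma s/2}$, so the annihilator $H^\perp\subseteq\Lambda$ has the required codimension.

If $\xi'$ is an independent copy of $\xi$, then
$$\beta_i^2\,2^{-\gamma's/2}|H|\le\sum_{\chi\in\chi_0+H}\operatorname{bias}(\chi)^2=\mathbb E\sum_{\chi\in\chi_0+H}\omega^{\chi(\xi-\xi')}\le|H|\Pr[\xi-\xi'\in H^\perp].$$
So some coset of $H^\perp$ has probability at least $\beta_i^2\,2^{-\gamma's/2}\ge2^{-\gamma's}$. $\square$

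In the rest of this section and in the next, $S$ has $s=dr$ elements, so that partitions have $d$ parts. We regard $p$ and $d$ as fixed and let $r$ grow.

For $c\in\mathbb F_p^d$ and $P\in\mathcal P$, let $c_P\in\mathbb F_p^S$ be the vector with entry $c_i$ on all elements of $A_i$. For a nonempty family $\mathcal A\subseteq\mathcal P$, let
$$\Lambda_c(\mathcal A):=\operatorname{span}\{c_P-c_{\tilde P}\mid P,\tilde P\in\mathcal A\}.$$
Fix $P_0\in\mathcal A$, and consider the random vector $c_P-c_{P_0}\in\Lambda_c(\mathcal A)$ for uniform $P\in\mathcal A$. Its biases do not depend on $P_0$. We call $\mathcal A$ *$(\beta,\gamma)$-regular* if, for every $c$, at most $2^{\gamma s}$ functionals on $\Lambda_c(\mathcal A)$ have bias greater than $\beta$.

**Lemma 3.3.** *Fix $\beta,\gamma\in(0,1)$. For large $r$, every family $\mathcal A\subseteq\mathcal P$ is a disjoint union of at most $2^{\gamma s}$ families that are $(\beta,\gamma)$-regular.*

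*Proof.* If a nonempty family is not regular, Lemma 3.2 gives a subfamily of relative size at least $2^{-\gamma's}$ for which $\sum_c\dim\Lambda_c$ is smaller by at least $\gamma s/(2\log p)$. This sum is at most $p^ds$. We therefore reach a regular family after at most $m=2p^d(\log p)/\gamma$ steps.

With $\gamma'=\gamma/(2m)$, every nonempty family thus contains a regular one of relative size at least $2^{-\gamma s/2}$. Remove it and repeat. As $|\mathcal P|\le d^s$, nothing remains after $2^{\gamma s/2}s\ln d+1\le2^{\gamma s}$ rounds. $\square$

## 4 Partitions into a Fixed Number of Parts

Fix $0<\varepsilon<1/20$, and put $\delta=\varepsilon/6$ and $\theta=\frac12+\delta$. Choose a prime $p$ so large that $h:=\lfloor\delta p\rfloor$ satisfies $(1+\delta)^h>2/\varepsilon$. Let $j=2p-1$.

The entry $N_S(P,w)$ depends only on the vector
$$z(P,w):=(w(A_1),\dots,w(A_d))\ \in\ \mathcal Z:=\Big\{z\in\mathbb F_p^d\ \Big|\ \sum_iz_i=-1\Big\}.$$
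Let $\pi$ be the uniform distribution on $\mathcal P\times\mathcal W$. For each $P$ and uniform $w$, the vector $z(P,w)$ is uniform on $\mathcal Z$. We use two further distributions on $\mathcal Z$:

- $\mu_0$ is uniform on the vectors with $j$ ones and zeros elsewhere.
- $\nu_0$ is uniform on the vectors with $j+h$ ones, one entry $p-h$, and zeros elsewhere.

Let $\mu$ and $\nu$ be the distributions on $\mathcal P\times\mathcal W$ whose densities with respect to $\pi$ are $|\mathcal Z|\mu_0(z(P,w))$ and $|\mathcal Z|\nu_0(z(P,w))$. Then $\mu\le p^d\pi$. Moreover, $N_S=1$ on the support of $\mu$, and $N_S=2$ on the support of $\nu$.

A *rectangle* is a set $R=\mathcal A\times\mathcal B\subseteq\mathcal P\times\mathcal W$.

**Lemma 4.1.** *Let $d$ be sufficiently large, and let $r$ be sufficiently large in terms of $d$. Then every rectangle $R$ on which $N_S$ is positive satisfies*
$$\mu(R)\le\varepsilon\,\nu(R)+\frac\varepsilon d\,\pi(R)+2^{-(1-\varepsilon)s}.$$

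*Proof.* Let $\beta=\varepsilon/(2dp^d)$ and $\gamma=\varepsilon/(4d+4)$. Split $\mathcal A$ into regular families by Lemma 3.3. Fix one such family $\mathcal A'$ and a vector $w\in\mathcal B$. For uniform $P\in\mathcal A'$ define
$$g(z):=\Pr[z(P,w)=z],\qquad\hat g(c):=\mathbb E\,\omega^{\langle c,z(P,w)\rangle}=\mathbb E\,\omega^{\langle c_P,w\rangle}.$$
Note that $|\hat g(c)|$ is the bias of the functional $\langle\cdot,w\rangle$ on $\Lambda_c(\mathcal A')$.

Let $K\subseteq\mathbb F_p^d$ be the span of all $c$ with $|\hat g(c)|>\beta$. Put two indices $i,i'\in\{1,\dots,d\}$ into the same *class* if $c_i=c_{i'}$ for all $c\in K$. We distinguish two kinds of pairs $(\mathcal A',w)$.

*Case 1: some class has at least $\theta d$ indices.* Let $I$ be a subset of this class of size $m=\lceil\theta d\rceil$. If $z,z'\in\mathcal Z$ agree outside $I$, then $z-z'$ is supported on $I$ and has sum zero. Hence $\langle c,z-z'\rangle=0$ for all $c\in K$. The inversion formula $g(z)=p^{-d}\sum_c\hat g(c)\omega^{-\langle c,z\rangle}$ then gives
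$$|g(z)-g(z')|\le2\beta.\tag{2}$$

Let $y$ be a 0/1-vector indexed by the complement of $I$, with $a\le j$ ones. Let $g^*(y)$ be the minimum of $g$ over all $z\in\mathcal Z$ that extend $y$. Write $\mu_0(y)$ and $\nu_0(y)$ for the probabilities of extending $y$.

If $a\le p-1$, extend $y$ by one entry $p-1-a$ and by zeros. This vector corresponds to the value $N_S=0$, which does not occur on $R$. So $g^*(y)=0$.

If $p\le a\le j$, then
$$\frac{\nu_0(y)}{\mu_0(y)}=\frac{\binom m{j+h-a}(m-j-h+a)}{\binom d{j+h}(d-j-h)}\cdot\frac{\binom dj}{\binom m{j-a}}\ \xrightarrow{\ d\to\infty\ }\ \theta\prod_{i=1}^h\frac{\theta\,(j+i)}{j-a+i}.$$
Since $j-a\le p-1$ and $i\le\delta p$, each factor of the product is at least
$$\theta\Big(1+\frac p{p-1+i}\Big)\ge\Big(\frac12+\delta\Big)\frac{2+\delta}{1+\delta}\ge1+\delta.$$
The limit therefore exceeds $1/\varepsilon$, and $\mu_0(y)\le\varepsilon\nu_0(y)$ for large $d$.

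Together with (2), the two observations give
$$\sum_z\mu_0(z)g(z)\le\sum_y\mu_0(y)g^*(y)+2\beta\le\varepsilon\sum_z\nu_0(z)g(z)+2\beta.$$
Multiplying by $|\mathcal Z|\,\pi(R')$, where $R'=\mathcal A'\times\{w\}$, we obtain
$$\mu(R')\le\varepsilon\,\nu(R')+\frac\varepsilon d\,\pi(R').\tag{3}$$

*Case 2: all classes have fewer than $\theta d$ indices.* Choose a basis $\mathcal C$ of $K$ that consists of vectors $c$ with $|\hat g(c)|>\beta$. We bound the measure of $\mathcal A'\times\mathcal B'$, where $\mathcal B'$ is the set of all $w$ that lead to this case with the same $\mathcal A'$ and $\mathcal C$. The classes are determined by $\mathcal C$. Let $\Lambda=\sum_{c\in\mathcal C}\Lambda_c(\mathcal A')$ and $f=\dim\Lambda$.

By regularity, the vectors $w\in\mathcal B'$ induce at most $2^{\gamma s}$ functionals on each summand of $\Lambda$. So they induce at most $2^{\gamma ds}$ functionals on $\Lambda$, and
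$$|\mathcal B'|/|\mathcal W|\le2^{\gamma ds}p^{1-f}.$$

To bound $|\mathcal A'|$, choose $J\subseteq S$ with $|J|=f$ such that restriction to $J$ is injective on $\Lambda$. A partition assigns to each element of $S$ the class of the index of its part. Suppose that $P,\tilde P\in\mathcal A'$ assign the same classes on $J$. Then for each $c\in\mathcal C$ the vector $c_P-c_{\tilde P}\in\Lambda$ vanishes on $J$ and is therefore zero. So $P$ and $\tilde P$ assign the same classes on all of $S$.

Now distribute the elements of $S$ independently and uniformly among $d$ parts. Given the outcome on $J$, membership in $\mathcal A'$ prescribes the class of every other element. It thus has probability at most $\theta^{s-f}$. Membership in $\mathcal P$ has probability at least $(s+1)^{-d}$, because $(r,\dots,r)$ is the most likely vector of part sizes. Hence
$$|\mathcal A'|/|\mathcal P|\le(s+1)^d\,\theta^{s-f}.$$

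As $1/p\le\theta$, we get $\pi(\mathcal A'\times\mathcal B')\le p\,(s+1)^d\,2^{\gamma ds}\,\theta^s$. There are at most $2^{\gamma s}$ families $\mathcal A'$ and a bounded number of bases $\mathcal C$. Furthermore, $\mu\le p^d\pi$ and $\log(1/\theta)\ge1-\varepsilon/2$. All pairs of Case 2 therefore contribute at most
$$2^{\gamma(d+1)s+o(s)}\,2^{-(1-\varepsilon/2)s}\le2^{-(1-\varepsilon)s}$$
to $\mu(R)$. Adding (3) over the pairs of Case 1 completes the proof. $\square$

We next turn this into a statement about information. As usual, $H$ denotes entropy and $I$ mutual information.

**Lemma 4.2.** *Let $d$ be sufficiently large, and let $r$ be sufficiently large in terms of $d$. Let $N_S=\sum_tu_tv_t$ be a nonnegative factorization of any size. Draw $(P,w)$ from $\mu$, and then draw an index $\tau$ with $\Pr[\tau=t\mid P,w]=u_t(P)v_t(w)$. Then*
$$I(\tau;P,w)\ge(1-16\varepsilon)s.$$

*Proof.* The probabilities add up to one because $N_S=1$ on the support of $\mu$. Discard zero terms and write $u_tv_t=m_t\bar u_t\bar v_t$, where $\bar u_t$ and $\bar v_t$ have mean one under the uniform distributions. Then
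$$\sum_tm_t=\mathbb E_\pi N_S\le d,\qquad\sum_tm_t\,\mathbb E_\nu[\bar u_t\bar v_t]=2.\tag{4}$$
Call $(t,P,w)$ *cheap* if $\bar u_t(P)\bar v_t(w)\le2^{(1-2\varepsilon)s}$. We show that $(\tau,P,w)$ is cheap with probability at most $13\varepsilon$.

Fix $t$. The pairs with $\bar u_t<2^{-s}$ or $\bar v_t<2^{-s}$ contribute at most $2p^d2^{-s}$ to $\mathbb E_\mu[\bar u_t\bar v_t]$. We also have $\bar u_t\le d^s$ and $\bar v_t\le p^s$. The dyadic ranges of $\bar u_t$ and $\bar v_t$ therefore split the other pairs into $O(s^2)$ rectangles. On each such rectangle $R$ we have $\lambda\le\bar u_t\bar v_t<4\lambda$ for some $\lambda>0$, so $N_S$ is positive on $R$.

If $R$ contains a cheap pair, then $\lambda\le2^{(1-2\varepsilon)s}$, and Lemma 4.1 yields
$$\mathbb E_\mu[\bar u_t\bar v_t\mathbf 1_R]\le4\lambda\,\mu(R)\le4\varepsilon\,\mathbb E_\nu[\bar u_t\bar v_t\mathbf 1_R]+\frac{4\varepsilon}d\,\mathbb E_\pi[\bar u_t\bar v_t\mathbf 1_R]+4\cdot2^{-\varepsilon s}.$$
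Add over these rectangles, multiply by $m_t$, and add over $t$. By (4), the probability of being cheap is at most $8\varepsilon+4\varepsilon+o(1)\le13\varepsilon$.

The mutual information is the expectation of
$$\iota:=\log\frac{u_\tau(P)v_\tau(w)}{\mathbb E_\mu[u_\tau v_\tau]}\ \ge\ \log\big(\bar u_\tau(P)\bar v_\tau(w)\big)-d\log p,$$
where we used $\mu\le p^d\pi$. The negative part of $\iota$ has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Hence, for large $r$,
$$I(\tau;P,w)\ge(1-13\varepsilon)\big((1-2\varepsilon)s-d\log p\big)-1\ge(1-16\varepsilon)s.\qquad\square$$

## 5 Partitions into Many Parts

We now keep $r$ fixed and let the number of parts grow.

*Proof of Proposition 2.2.* Keep $\varepsilon$, $p$, and $j$ from Section 4. Fix $d$ and then $r$ so large that Lemma 4.2 holds and
$$j\log(epd)\le\varepsilon d,\qquad\log p\le\varepsilon r.\tag{5}$$
As before, $s=dr$.

Let $|S|=qr$. Fixing some parts and setting $w=0$ on them gives a submatrix of $N_S$ of the same type. At the expense of fewer than $s$ elements, we may thus assume that $q=j+n(d-j)$ for an integer $n\ge1$. Take a nonnegative factorization $N_S=\sum_{t=1}^\rho u_tv_t$. Since $N_S$ does not depend on the order of the parts, we may assume the same of every $u_t$.

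Choose $P\in\mathcal P$ uniformly. Call its first $j$ parts $D_1,\dots,D_j$, and divide the other parts into $n$ consecutive groups of $d-j$ parts. Choose $w$ uniformly subject to having sum $1$ on each $D_i$ and sum $0$ on each other part. Then $w\in\mathcal W$ and $N_S(P,w)=1$. So we can draw $\tau$ with $\Pr[\tau=t\mid P,w]=u_t(P)v_t(w)$.

For $b=1,\dots,n$, let $S_b$ be the union of group $b$. Let $X_b$ be its ordered partition, and let $Y_b$ be the restriction of $w$ to $S_b$. Write $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$, and put
$$Z:=\big(D_1,\dots,D_j,\ w|_{D_1\cup\dots\cup D_j},\ S_1,\dots,S_n\big),\qquad B_b:=(Z,X_{<b},Y_{>b}).$$
Given $Z$, the pairs $(X_b,Y_b)$ are independent.

*Step 1. For every $b$,*
$$I(\tau;X_b,Y_b\mid B_b)\ge(1-17\varepsilon)s.\tag{6}$$

The set $S'=S_b\cup D_1\cup\dots\cup D_j$ has $s$ elements. Let $\tilde P$ be its partition into $d$ parts, listed in an independent random order, and let $\tilde w=w|_{S'}$. We condition on
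$$B':=\big(S',\ (S_a)_{a\ne b},\ X_{<b},\ Y_{>b}\big).$$
Then $(\tilde P,\tilde w)$ has the distribution $\mu$ of Section 4, and the three variables $(\tilde P,\tilde w)$, $X_{>b}$, and $Y_{<b}$ are independent.

For an arbitrary partition of $S'$, define $u_t'$ by completing it with $X_{<b}$ and $X_{>b}$ and averaging $u_t$ over $X_{>b}$. For an arbitrary vector on $S'$ with sum $-1$, define $v_t'$ by completing it with $Y_{<b}$ and $Y_{>b}$ and averaging $v_t$ over $Y_{<b}$. All parts outside $S'$ have sum zero in these completions. By independence, therefore,
$$\sum_tu_t'v_t'=N_{S'}\qquad\text{and}\qquad\Pr[\tau=t\mid\tilde P,\tilde w,B']=u_t'(\tilde P)\,v_t'(\tilde w).$$
Lemma 4.2 applies for every value of $B'$.

The pair $(\tilde P,\tilde w)$ is determined by $Z$, $X_b$, $Y_b$, and the independent random order. Also, $(B',Z)$ and $B_b$ determine each other. Hence
$$(1-16\varepsilon)s\le I(\tau;Z,X_b,Y_b\mid B')\le H(Z\mid B')+I(\tau;X_b,Y_b\mid B_b).$$
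Given $B'$, the variable $Z$ takes at most $\binom sr^jp^{jr}\le(epd)^{jr}$ values. So $H(Z\mid B')\le\varepsilon s$ by (5), and (6) follows.

*Step 2. We have*
$$\sum_bI(\tau;X_b,Y_b\mid B_b)\le\log\rho+I(X;Y\mid\tau,Z).\tag{7}$$

By independence, $\sum_bH(X_b,Y_b\mid B_b)=H(X,Y\mid Z)$. Since conditioning does not increase entropy,
$$\begin{aligned}
\sum_bH(X_b,Y_b\mid\tau,B_b)&=\sum_b\big(H(Y_b\mid\tau,B_b)+H(X_b\mid\tau,B_b,Y_b)\big)\\
&\ge\sum_b\big(H(Y_b\mid\tau,Z,X,Y_{>b})+H(X_b\mid\tau,Z,Y,X_{<b})\big)\\
&=H(Y\mid\tau,Z,X)+H(X\mid\tau,Z,Y)\\
&=H(X,Y\mid\tau,Z)-I(X;Y\mid\tau,Z).
\end{aligned}$$
Subtracting and using $I(\tau;X,Y\mid Z)\le\log\rho$ gives (7).

*Step 3. We have*
$$I(X;Y\mid\tau,Z)\le\log q+nd\log p.\tag{8}$$

Fix $Z$. Let $\kappa$ be the product distribution in which $X$ is uniform and $Y$ is uniform among the vectors on $S_1\cup\dots\cup S_n$ with total sum zero. Let $F$ be the event that $Y$ has sum zero on every part of $X$. Then $\kappa(F)\ge p^{-nd}$, and the actual distribution of $(X,Y)$ is $\kappa(\cdot\mid F)$.

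Put $m_t=\mathbb E_\kappa[u_tv_t]$, so that $\sum_tm_t=\mathbb E_\kappa N_S\le q$. For $m_t>0$, let $\kappa_t$ be the product distribution with density $u_tv_t/m_t$ with respect to $\kappa$. The event $\tau=t$ has probability $m_t\kappa_t(F)/\kappa(F)$. Given this event, $(X,Y)$ has the distribution $\kappa_t(\cdot\mid F)$.

Mutual information is at most the relative entropy with respect to any product distribution. Given $\tau=t$, it is thus at most $\log(1/\kappa_t(F))$. By Jensen's inequality,
$$\mathbb E\log\frac1{\kappa_\tau(F)}\le\log\sum_t\frac{m_t}{\kappa(F)}\le\log(qp^{nd}).$$
Averaging over $Z$ proves (8).

Combining (5)–(8), we obtain
$$\log\rho\ge(1-18\varepsilon)\,ns-\log q.$$
Since $ns\ge|S|-jr$, the right-hand side is at least $(1-19\varepsilon)|S|$ for large $|S|$. The elements discarded at the start cost only an additive constant. As $\varepsilon$ was arbitrary, the proposition follows. $\square$

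## 6 A Linear Programming Formulation

It remains to show that the base 2 cannot be raised. For Steiner trees, Fuchs et al. [10] reach the base $2+\varepsilon$ by refining the recursion of Dreyfus and Wagner [9]. We use a recursion of this kind for lines and convert it into a linear program in the manner of Martin, Rardin, and Campbell [12].

**Proposition 6.1.** *For every $0<\varepsilon<1$ there is an $h$ such that every LCP instance satisfies $\operatorname{xc}(P_{\rm LCP})=O\big((2+\varepsilon)^k|L|^{h+1}\big)$. If $T=V$, then $\operatorname{xc}(P_{\rm LCP})=O(2^k|L|)$.*

*Proof.* Consider a finite system of states and rules. Each rule produces a state from at most two states and may *buy* one line. One state is the *goal*, and a *derivation* is a finite tree of rule applications. Suppose that:

1. The lines bought in any derivation of the goal form a connecting set.
2. For every connecting set, some derivation of the goal buys only lines of this set, each at most once.

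Delete all states without a derivation, together with the rules that involve them. Introduce a nonnegative variable for each remaining rule. Require that production minus consumption equals one for the goal and zero for every other state. Require also that $x_\ell\le1$ and that $x_\ell$ is at least the sum of the variables of the rules buying $\ell$.

By property 2, the projection of this system onto $x$ contains $P_{\rm LCP}$. Conversely, fix costs $C\ge0$, and let $\phi(\sigma)$ be the least cost of a derivation of the state $\sigma$. For each rule, $\phi$ of the produced state is at most the cost of the rule plus the values $\phi$ of the consumed states. Adding these inequalities with the rule variables as weights gives $C^{\mathsf T}x\ge\phi(\text{goal})$. By property 1, this is at least the optimum of LCP. Thus $x\in(P_{\rm LCP}+\mathbb R_+^L)\cap[0,1]^L$. This set equals $P_{\rm LCP}$, because supersets of connecting sets are connecting. So it suffices to find small systems of rules.

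For $T=V$, the states are the node sets containing a fixed node $v_0$, and the goal is $V$. The state $\{v_0\}$ is produced from nothing. From a state $U$ we may buy a line that meets $U$ and add its nodes to $U$. This gives $O(2^k|L|)$ rules.

For general $T$, call $J\subseteq T$ *small* if $|J|\le\lceil k/2^h\rceil$. Choose $h$ so that there are $O((1+\varepsilon/2)^k)$ small sets. For each small $J$ and each line $\ell$ there is a state $(J,\ell)$. It can be produced in three ways:

- from nothing, if $\ell$ visits all of $J$;
- from $(J,\ell')$ by buying $\ell'$, if $\ell'$ meets $\ell$;
- from $(J_1,\ell)$ and $(J_2,\ell)$, if $J=J_1\cup J_2$.

The other states consist of a set $U\subseteq T$ and a stack of between $1$ and $h$ lines. We start with $U=\emptyset$ and one bought line on the stack. If $\ell$ is the top line, we may:

- duplicate $\ell$ or remove it from the stack;
- replace $\ell$ by a line $\ell'$ that meets it, buying $\ell'$;
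- consume a state $(J,\ell)$ and add $J$ to $U$.

The goal is produced from any state with $U=T$. There are $O((2+\varepsilon)^k|L|^{h+1})$ rules. By induction, the bought lines are connected, visit $U$, and include the lines on the stack. This gives property 1.

For property 2, take a minimal connecting subset and a rooted spanning tree of its intersection graph. Assign each terminal to one line that visits it. The *weight* of a subtree is the number of terminals assigned to its lines. We traverse the tree so that, at stack height $i$, the subtree of the top line $\ell$ has weight at most $k/2^{i-1}$.

First add the terminals assigned to $\ell$, one at a time. Then treat all children of $\ell$ except a heaviest one. Each of them has weight at most $k/2^i$. If $i<h$, duplicate $\ell$, move to the child, traverse its subtree, and remove the top line. If $i=h$, the terminals of the child's subtree form a small set $J$. In this case derive $(J,\ell)$ along that subtree and consume it. Finally, move from $\ell$ to the heaviest child, if there is one. No line is bought twice. $\square$

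## References

[1] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM Journal on Computing*, 42(3), 2013.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

[3] E. Ben-Sasson, S. Lovett, and N. Ron-Zewi. An additive combinatorics approach relating rank to communication complexity. *Journal of the ACM*, 61(4), 2014.

[4] A. Björklund and P. Kaski. The asymptotic rank conjecture and the set cover conjecture are not both true. In *Proceedings of STOC*, 2024.

[5] R. Borndörfer, M. Karbstein, and M. E. Pfetsch. The Steiner connectivity problem. *Mathematical Programming*, 142:133–167, 2013.

[6] R. Borndörfer, M. Neumann, and M. E. Pfetsch. The line connectivity problem. ZIB-Report 08-31, 2008.

[7] G. Braun and S. Pokutta. The matching problem has no fully polynomial size linear programming relaxation schemes. *IEEE Transactions on Information Theory*, 61(10), 2015.

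[8] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

[9] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1(3), 1971.

[10] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, and X. Wang. Dynamic programming for minimum Steiner trees. *Theory of Computing Systems*, 41(3), 2007.

[11] W. T. Gowers, B. Green, F. Manners, and T. Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244, 2024.

[12] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1), 1990.

[13] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[14] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

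[15] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[16] T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.
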